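\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath}

\newcommand{\zz}{{\mathbb{Z}}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\RLT}{\mathrm{RLT}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\proof}{\noindent\emph{Proof.}\ \ }
\newcommand{\qed}{\hfill~~$\Box$\medskip}

\begin{document}
\sloppy

\title{{\bf One linear program for the Kalmanson and anti-Monge Toeplitz cases of the Quadratic Assignment Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a fixed level of the reformulation-linearization (Sherali--Adams) hierarchy is exact for the well-solvable cases of the Quadratic Assignment Problem that pair a Kalmanson or a monotone anti-Monge matrix with a benevolent Toeplitz matrix, and for their combinations. Hence one linear program of polynomial size gives the optimal value of all permuted instances of these cases, without recognizing them. On an arbitrary instance it dominates every lower bound obtained by approximating the instance from below with such special cases. The main tool is a certificate of bounded degree for the Riesz rearrangement inequality on the cycle. We also establish two limits. Finding an optimal permutation for the permuted instances is NP-hard, and every linear relaxation that is exact for the permuted block-structured special case has exponential size.
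\end{abstract}

\section{Introduction}
An instance $QAP(A,B)$ of the Quadratic Assignment Problem consists of two real $n\times n$ matrices $A=(a_{uv})$ and $B=(b_{ij})$. It asks for the minimum $\opt(A,B)$ of
\begin{equation}\label{eq:qap}
Z_\pi(A,B)~:=~\sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}\,b_{ij}
\end{equation}
over all permutations $\pi$; see \c{C}ela \cite{Cela} for background. The problem is NP-hard, but for several pairs of matrix classes one fixed permutation is always optimal. Two classical examples are the anti-Monge--Toeplitz case of Burkard \& al \cite{BCRW} and the Kalmanson--circulant case of Deineko \& Woeginger \cite{DW}.

\c{C}ela, Deineko \& Woeginger \cite{CDW} extended these cases and added them up to form \emph{combined} special cases. They closed with two questions. What can be done with a combined instance whose rows and columns have been permuted? And can combined cases supply lower bounds for the general QAP? The difficulty is the same in both questions: a permuted sum reveals neither its summands nor the order in which they are structured.

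We answer both questions for the two combined cases of \cite{CDW} in which one coefficient matrix is a Toeplitz matrix. There is an absolute constant $\ell_0$ such that level $\ell_0$ of the reformulation-linearization technique (RLT) is exact for these cases, however they are permuted (Theorem~\ref{th:main}). The same linear program dominates all the lower bounds that they provide (Corollary~\ref{co:bound}). Here the value is easier than the solution, since an optimal permutation is NP-hard to find (Theorem~\ref{th:hard}). The remaining combined case, for which the questions were originally phrased, involves block matrices. For it we show that no linear relaxation of polynomial size is exact (Theorem~\ref{th:block}).

The closest earlier work is that of Adams \& Waddell \cite{AW}, who proposed to explain solvable cases of the QAP by the first RLT level. This has been carried out for chess-board and graded structures \cite{WPLD} and for linearizable instances \cite{WA}, among others. Chen \& Soh \cite{CS} give exactness conditions for a semidefinite relaxation. The first RLT level already fails for the case of \cite{DW}, and to our knowledge no fixed level was known to be exact for the cases of \cite{BCRW,CDW,DW}.

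\section{Preliminaries and definitions}
We use the terminology of \cite{CDW}. By $\one_P$ we denote the incidence vector of a set $P$, and an \emph{arc} is a set of consecutive elements of $\zz_n$. To \emph{permute} a matrix means to apply one permutation to both its rows and its columns.

\begin{definition}{\bf Monotonicity and four point conditions}\\
A symmetric matrix $A$ is a \emph{Robinson matrix} if $a_{ik}\ge\max\{a_{ij},a_{jk}\}$ for $i<j<k$. It is a \emph{Kalmanson matrix} if $a_{ik}+a_{jl}\ge\max\{a_{ij}+a_{kl},\,a_{il}+a_{jk}\}$ for $i<j<k<l$. A non-negative matrix is \emph{monotone anti-Monge} if its rows and columns are non-decreasing and $a_{ij}+a_{kl}\ge a_{il}+a_{kj}$ for $i<k$, $j<l$. A \emph{sum matrix} has entries of the form $\alpha_i+\beta_j$.
\end{definition}

\begin{definition}{\bf Diagonal structural properties}\\
Let $b_{ij}=f(|i-j|)$ with $f(0)=0$. The Toeplitz matrix $B$ is \emph{down-benevolent} if $f(1)\ge\cdots\ge f(\lfloor n/2\rfloor)$ and $f(i)\ge f(n-i)$ for $1\le i\le n/2$. It is a \emph{DW-Toeplitz matrix} if moreover $f(i)=f(n-i)$. It is \emph{up-benevolent} if $-B$ is down-benevolent.
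\end{definition}

\begin{definition}{\bf Crosses and cut matrices}\\
Put $X^{P,Q}=\one_P\one_Q^T+\one_Q\one_P^T$. This matrix is a \emph{cross} if $P\subseteq Q$ are intervals of $\{1,\ldots,n\}$ and the parts of $Q$ on the two sides of $P$ differ in size by at most one. A conic combination of crosses is a \emph{PS (permuted-shifted) monotone anti-Monge matrix}, and its negative is a \emph{PS monotone Monge matrix}. With arcs in place of intervals we obtain the \emph{cyclic} versions of these notions.

A \emph{cut matrix in CDW normal form} has zeros in consecutive diagonal blocks of non-decreasing size, and ones elsewhere.
\end{definition}

In \cite{CDW} a sum matrix may also be added to a PS monotone Monge matrix. We allow this only against a DW-Toeplitz matrix, as part of a Kalmanson summand, since otherwise it can change the optimal permutation. We need two known decompositions.
\begin{itemize}
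\item[(D1)] Off the diagonal, a Kalmanson matrix equals a sum matrix minus a conic combination of crosses $X^{P,P}$. If it is also a Robinson matrix, then the sum matrix can be taken constant \cite[Lemmas 4.1 and 4.3]{CDW}.
\item[(D2)] If $A$ is monotone anti-Monge, then $A+A^T$ permuted by $\langle1,3,5,\ldots,6,4,2\rangle$ is a conic combination of crosses; see \cite{BCRW} and \cite[Section 3.2]{CDW}.
\end{itemize}

\begin{definition}{\bf Certificates and the RLT bound}\\
Consider variables subject to a system of equations which contains $x^2=x$ for every variable $x$, and put $\bar x=1-x$. We write $f\succeq_d g$ if the polynomial $f-g$ is a conic combination of products of at most $d$ factors $x$ or $\bar x$, plus multiples of the equations having degree at most $d$. Such a representation is a \emph{certificate of degree $d$}. We write $f\equiv g$ if only multiples of the equations occur.

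For the QAP the variables are $\xi_{iu}$, standing for $\pi(i)=u$. The further equations are $\sum_u\xi_{iu}=\sum_i\xi_{iu}=1$ and $\xi_{iu}\xi_{iv}=\xi_{iu}\xi_{ju}=0$ for $i\ne j$, $u\ne v$. Let $Z(A,B)=\sum a_{uv}b_{ij}\xi_{iu}\xi_{jv}$. The bound $\RLT_\ell(A,B)$ is the minimum of $L(Z(A,B))$ over all linear functionals $L$ with $L(1)=1$ and $L(f)\ge0$ whenever $f\succeq_{\ell+1}0$.
\end{definition}

This is the hierarchy of Sherali \& Adams \cite{SA}; its first two levels are the QAP bounds of \cite{AJ} and \cite{AGHH}. Level $\ell$ is a linear program of size $n^{O(\ell)}$. Its value is at most $\opt(A,B)$ and does not change if $A$ or $B$ is permuted.

\begin{observation}\label{ob:rules}
\begin{itemize}
\item[(i)] Adding certificates does not increase the degree, and multiplying them adds the degrees. A valid multilinear inequality in $d$ binary variables has a certificate of degree $d$.
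\item[(ii)] Let $0\preceq_d f\preceq_d M$, let $R\ge2$ be an integer and let $\gamma$ be real. Then $(f-\gamma)^2\succeq_{dR}-f(M-f)/R$. If $M=1$, then $f(1-f)^R\preceq 1/R$ and $1-(1-f)^R\preceq Rf$ in degree $d(R+1)$.
\item[(iii)] If $0\preceq_d f\preceq_d1$ and the polynomial $F$ is positive on $[0,1]$, then $F(f)\succeq0$ in a degree that depends only on $d$ and $F$.
\end{itemize}
\end{observation}
\proof
For the last claim of (i), expand in the indicators of the $2^d$ points. For (ii), put $p=f/M$ and use
\[
\sum_{j=0}^R\binom Rj p^j(1-p)^{R-j}(Mj/R-\gamma)^2=(f-\gamma)^2+f(M-f)/R,
\]
the expansion of $(f+(1-f))^{R+1}$, and the geometric sum. Part (iii) is Bernstein's theorem that $F(t)$ is a conic combination of products $t^i(1-t)^j$; see \cite{PR}.
\qed

Imitating squares up to an error, as in (ii), is a known device for this hierarchy; see Kothari \& Lin \cite{KL} for a recent use. Our task will be to get rid of the error altogether.

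\smallskip
{\bf Outline of the paper.}
Section~\ref{sec:riesz} constructs the certificate for the rearrangement inequality. Section~\ref{sec:qap} applies it to the special cases of the QAP and to lower bounds. Section~\ref{sec:limits} contains the two negative results, and Section~\ref{sec:concl} lists open questions.

\section{A rearrangement inequality of bounded degree}\label{sec:riesz}
In this section the variables are $x_i$ and $y_j$ with $i,j\in\zz_n$, subject to $\sum x_i=a$ and $\sum y_j=b$. We write $x(I)=\sum_{i\in I}x_i$. Let $D$ be an arc with $c$ elements. A \emph{cell} is a pair of a row $i$ and a column $j$ whose \emph{length} $j-i$ lies in $D$. Put
\[
E=\sum_{j-i\in D}x_iy_j,
\]
and let $E^*$ be the smallest value of $E$ when $x$ and $y$ are incidence vectors of arcs. The inequality $E\ge E^*$ is a cyclic form of the rearrangement inequality of Riesz and of Hardy, Littlewood \& P\'olya \cite[Chapter X]{HLP}; see also \cite{BCRW,Pollard}. Our goal is $E\succeq E^*$. From now on a relation without subscript has a degree bounded independently of $n,a,b,c$, and $C,C_1,C_2,\ldots\ge1$ are absolute constants. The value of $C$ may change from line to line.

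We first normalize the parameters. Complementing two of the three objects $x,y,D$ changes $E$ by a constant, modulo the equations. Among the four equivalent problems take one that minimizes
\[
w:=a+b+c-n.
\]
Then $a+b$, $a+c$ and $b+c$ are at most $n$, and so $w\le\min\{a,b,c\}$. The \emph{reflection} $(i,j)\mapsto(-j,-i)$ exchanges the roles of $x$ and $y$, so we may assume $a\le b$. If $w\le1$, then $E^*=0$ and we are done. Let $w\ge2$. For two arcs, $\sum_ix_iy_{i+t}$ vanishes for $c-w+1$ consecutive values of $t$ and grows by at most one per step on either side. Hence $E^*$ is at most the sum of the first $w-1$ terms of $1,1,2,2,\ldots$, which is $\lfloor w^2/4\rfloor$. It suffices to prove
\[
S:=E-\lfloor w^2/4\rfloor\succeq0.
\]
Throughout we put $k=\lfloor w/2\rfloor$, $m=c-k$ and $r=\lceil k/10\rceil$. Note that $r\le k\le m$ and $2k\le a$.

We will define a polynomial $G\succeq0$ that measures how disordered $x$ and $y$ are, and derive two estimates for $S$. The first loses an additive term and is useful when $G$ is large. The second has no additive loss, but is useful only when a certain randomized test mostly accepts. Finally we glue the two together.

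\subsection{Shrinking the window}
For $0\le K\le k$, let $D_K$ result from $D$ by deleting $k-K$ elements at each end. Denote by $w_K$, $E_K$ and $S_K$ the corresponding quantities, so that $\lfloor w_K/2\rfloor=K$. The next proof borrows the degree count from the usual proof of Mantel's theorem.

\begin{lemma}\label{le:shrink}
(i) $S\ge0$ holds at every feasible $0$-$1$ point.\\
(ii) Let $a\ge100$, $K\le k$ and $R\ge2$. Then $S\succeq\lambda S_K-7a^2/R-1/2$ for some $\lambda\in[e^{-5},1]$, in a degree that depends only on $R$.
\end{lemma}
\proof
We compare $S_K$ with $S_{K-1}$. Put $s=w_K-1$, $a'=a-s/2$, $b'=b-s/2$, $N=a'+b'$ and $\Lambda=2a'b'/N$. Then $N>b$ and $\Lambda\ge a'\ge a/2$. Shift the column indices so that $D_K=\{N,\ldots,n\}$. The two extreme lengths contribute $e_K:=E_K-E_{K-1}=s+S_K-S_{K-1}$.

Let $p_i=x_i-y_{i+N}$ and $q_j=y_j-x_j$. Form a bipartite graph whose vertices are the non-zero $p_i$ and $q_j$, where $p_i$ and $q_j$ are adjacent if they are equal and $0<j-i<N$. Call a vertex an \emph{$x$-vertex} or a \emph{$y$-vertex} according to which of its two variables equals $1$. There are $2a-e_K$ vertices of the first kind and $2b-e_K$ of the second, and every edge joins the two kinds. The number $\mu$ of edges and all sums over vertices below are polynomials of bounded degree, once we insert the appropriate indicators.

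Summing $|x_i-y_j|+|x_j-y_{i+N}|\ge|p_i-q_j|$ over $0<j-i<N$ gives
\[
2(N-1)(a+b)-4(ab-E_K)\succeq(N-1)(2a+2b-2e_K)-2\mu .
\]
Since $E_K\preceq S_K+(s+1)^2/4$, this yields
\begin{equation}\label{eq:mulow}
\mu\succeq2a'b'-\tfrac12-2S_K-(N-1)(e_K-s).
\end{equation}

Consider an edge $p_iq_j$ with common value $\sigma=\pm1$. For $i<v<j$ the values $q_v$ and $p_v$ are not both $\sigma$, and for $j<v<i+N$ the values $q_v$ and $p_{v-N}$ are not both $\sigma$. So the degrees of the two ends add up to at most $N$, and $\sum\deg^2\preceq N\mu$. Define $V$ by
\[
NV=\sum_{x\text{-vertices}}(\deg-b')^2+\sum_{y\text{-vertices}}(\deg-a')^2 .
\]
Expanding gives $NV\preceq-N\mu+b'^2(2a-e_K)+a'^2(2b-e_K)$, that is, $\mu\preceq2a'b'-(N-\Lambda)(e_K-s)-V$. Together with \eqref{eq:mulow} we get
\begin{equation}\label{eq:step}
(\Lambda+1)S_K-(\Lambda-1)S_{K-1}\succeq V-\tfrac12 .
\end{equation}
At a $0$-$1$ point we have $V\ge0$ and $S_0=E_0\ge0$, and all $S_K$ are integers. So (i) follows by induction.

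For (ii) we apply Observation~\ref{ob:rules}(ii) to each square in $V$. A $y$-vertex has $\deg\preceq a$ and contributes at least $-a^2/R$. An $x$-vertex containing $x_i$ has one potential neighbour for each column in $(i,i+N)$. That neighbour is present unless its $y$-variable is $0$ or its $x$-variable is $1$. Hence
\[
N-1-\deg\preceq\big(N-1-b+y(i+D_K)\big)+a\preceq2a+y(i+D_K),
\]
and the vertex contributes at least $-N(2a+y(i+D_K))/R$. Each $x_i$ lies in at most two vertices, so $V\succeq-(6a^2+2E_K)/R\succeq-(7a^2+2S_K)/R$. Now \eqref{eq:step} gives
\[
S_K\succeq\frac{\Lambda-1}{\Lambda+1+2/R}\,S_{K-1}-\frac2a\Big(\frac{7a^2}R+\frac12\Big).
\]
The first coefficient lies in $[1-8/a,1]$. We iterate at most $a/2$ times and use $(1-8/a)^{a/2}\ge e^{-5}$. This only adds certificates, so the degree does not grow.
\qed

\subsection{Measuring disorder}
Let $\nu=\min\{a,n-a\}$. Define
\[
g(t)=\sum_ix_i\bar x_{i+t}=\sum_i\bar x_ix_{i+t},\qquad
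\gamma(t)=g(t)-\min\{t,\nu\},\qquad
\Delta_x(t)=\sum_{s=1}^t\gamma(s).
\]
For $s<t$, the polynomial $\Theta(s,t)=g(s)+g(t-s)-g(t)$ counts the $i$ for which $(x_i,x_{i+s},x_{i+t})$ is $101$ or $010$. Thus $\Theta(s,t)\succeq_30$.

\begin{lemma}\label{le:one}
(i) $\Delta_x(t)\succeq_30$ for $t<n/2$, and $\Delta_x(t)\preceq(t/s)^2\Delta_x(s)$ for $1\le s\le t<\nu$. This holds for every $a$.\\
(ii) Let $r\le t\le19r$ and $t+r<\nu$. Then $\sum_{s=1}^{t-1}\Theta(s,t)\preceq C\Delta_x(r)$, and $\Theta(s,t)\preceq C\Delta_x(r)/r$ for $r\le s\le t-r$.
\end{lemma}
\proof
We have $\sum_{t=1}^{n-1}g(t)\equiv a(n-a)$, $g(t)=g(n-t)$ and $g(t)\preceq\nu$, while an arc has $g(t)=\min\{t,n-t,\nu\}$. This gives $\Delta_x(t)\succeq_20$ for $\nu-1\le t<n/2$. For $t<\nu$,
\begin{equation}\label{eq:theta}
0\preceq_3\sum_{s=1}^{t-1}\Theta(s,t)=(t+1)\Delta_x(t-1)-(t-1)\Delta_x(t)=2\Delta_x(t)-(t+1)\gamma(t).
\end{equation}
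So $\Delta_x(t)/(t(t+1))$ is non-increasing with respect to $\succeq_3$, and (i) follows. For $t$ as in (ii) we also have
\[
0\preceq\sum_{s=1}^r\Theta(s,t+s)=\Delta_x(r)+r\gamma(t)+\Delta_x(t)-\Delta_x(t+r).
\]
With \eqref{eq:theta} and (i) this shows $\pm\gamma(t)\preceq C\Delta_x(r)/r$. The claims now follow from \eqref{eq:theta} and from $\Theta(s,t)=\gamma(s)+\gamma(t-s)-\gamma(t)$.
\qed

We define $\Delta_y$ in the same way. By our normalization, $\nu\ge a$ for both $x$ and $y$. Our measure of disorder is
\[
G=\Delta_x(r)+\Delta_y(r)+\frac kaU_x+\frac kbU_y\succeq0,\qquad\text{where}\quad U_x=\sum_zx_{z-k}\,x_z\;y\big((z,z+m]\big)
\]
and $U_y$ is the reflected polynomial. Here and below we shift the columns so that $D=\{1,\ldots,k+m\}$.

Next we write $S$ as a difference of non-negative terms. For two \emph{anchors} $z,z'$ consider the sets of rows and of columns
\[
I=[z-k,z],\quad W'=(z'-m,z']\qquad\text{and}\qquad W=(z,z+m],\quad I'=[z'+1,z'+k+1].
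\]
The anchors are \emph{separated} if $I\cap W'=\emptyset$, or equivalently, if $(z,z'+k+1)$ is not a cell. In that case choose representatives with $m\le z'-z<n-k$. For $1\le t\le k$ let $M_t$ consist of
\begin{itemize}
\item the \emph{right cells} $(i,i+m+t)$ with $z-t<i\le z'-m$, and
\item the \emph{left cells} $(i,i+t)$ with $z'<i\le z+n-t$.
\end{itemize}
Each $M_t$ is a perfect matching between the rows outside $W'$ and the columns outside $W$. Let $M$ be the union of these disjoint matchings, and put
\[
\Gamma=\sum_{\text{cells }(i,j)\notin M}x_iy_j+\sum_{(i,j)\in M}\bar x_i\bar y_j,\qquad H=y(W)+x(W').
\]
The reflection preserves this construction and exchanges $(I,W)$ with $(I',W')$. So every statement about $x$ has a counterpart about $y$.

\begin{lemma}\label{le:anchor}
For separated anchors we have (i) $S\equiv\Gamma-kH$, (ii) $U_x\preceq2\Gamma$, and (iii)
\[
\Delta_x(d)\preceq4\Gamma+kH+\sum_{h=1}^d\sum_{i\in I}\bar x_ix_{i+h}\qquad\text{for }d\le k.
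\]
\end{lemma}
\proof
(i) We have $x_iy_j=\bar x_i\bar y_j+(x_i+y_j-1)$. The last term sums over $M_t$ to $a+b-H-(n-m)=w-k-H$, and $k(w-k)=\lfloor w^2/4\rfloor$.

(ii) A term of $U_x$ involves two cells of one column whose lengths differ by $k$. In a column outside $W$, the cells of $M$ have the lengths $t$ for $t<t_0$ and $m+t$ for $t\ge t_0$, with some threshold $t_0$. No two of these differ by $k$, so one of the two cells is not in $M$. Each cell occurs in at most two terms.

(iii) Fix $h\le d$, and put $t=\lceil h/2\rceil$ and $t'=k+1-t$. If $(i,j)$ is a right cell of $M_t$, then
\begin{equation}\label{eq:up}
\bar x_ix_{i+h}\preceq\bar x_i\bar y_j+x_{i+h}y_j .
\end{equation}
The cell $(i+h,j)$ is not in $M$, as its length is at most $m$ and its row lies in $(z,z']$. If $(i,j)$ is a left cell of $M_{t'}$, then
\begin{equation}\label{eq:down}
x_{i-h}\bar x_i\preceq\bar x_i\bar y_j+x_{i-h}y_j .
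\end{equation}
The cell $(i-h,j)$ is not in $M$ either. Its length lies in $(k,m+t']$, so it could only be a right cell of some $M_{t''}$ with $t''\le t'$, and this is excluded by $j\in(z'+t',z+n]$. Thus all terms on the right of \eqref{eq:up} and \eqref{eq:down} occur in $\Gamma$.

In $g(h)=\sum_ix_{i-h}\bar x_i$, inequality \eqref{eq:down} covers all $i$ outside $(z-t',z']$. For the remaining terms we telescope $x_{i-h}\bar x_i=\bar x_{i-h}x_i+x_{i-h}-x_i$ and use $\bar x_{i-h}x_i+x_{i-h}\preceq1$ for the first $h$ values of $i$. This gives
\[
\sum_{z-t'<i\le z'}x_{i-h}\bar x_i\preceq h+\sum_{z-t'<i\le z'-h}\bar x_ix_{i+h}.
\]
Every $i$ in the last sum lies in $I$, or is covered by \eqref{eq:up}, or has $i+h\in W'$. Now sum over $h$. The lengths of the cells used are $m+\lceil h/2\rceil$, $m-\lfloor h/2\rfloor$, $k+1-\lceil h/2\rceil$ and $k+1+\lfloor h/2\rfloor$, so no term of $\Gamma$ is used more than four times.
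\qed

\subsection{An estimate for large disorder}
\begin{lemma}\label{le:far}
Let $0<\delta\le1/4$, and let $a$ be sufficiently large in terms of $\delta$. Then
\[
S\succeq\kappa\,(G-C_1\delta k^2)\qquad\text{for some }\kappa\in[\delta^2/C_1,1].
\]
The degree depends only on $\delta$, and $C_1$ does not depend on $\delta$.
\end{lemma}
\proof
Put $K=\min\{k,\lfloor\delta a\rfloor\}$ and $d=\min\{r,K\}$. We apply Lemma~\ref{le:anchor} to the window $D_K$, shifted so that it starts at $1$. We give the anchors $z,z'$ the weight $x_zy_{z'+K+1}/(ab)$. These weights sum to $1$, and the non-separated anchors have total weight $E_K/(ab)$.

For separated anchors, $\Delta_x(d)\preceq4S_K+5KH+\sum_{h\le d}\sum_{i\in I}\bar x_ix_{i+h}$. For the others we use $\Delta_x(d)\preceq Kb\preceq4S_K+5Kb$. The weighted sum of $H$ is at most $2E_K/a$, and a given row lies in $I$ for $K+1$ values of $z$. Summing with the weights therefore yields
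\[
\Delta_x(d)\preceq4S_K+15\delta E_K+2\delta\big(\Delta_x(d)+K^2\big).
\]
The reflected argument gives the same for $y$. Hence
\begin{equation}\label{eq:smalldelta}
0\preceq\Delta_x(d),\ \Delta_y(d)\preceq8\,(S_K+4\delta E_K+\delta K^2).
\end{equation}

We return to the original column indices, where $D_K=(k-K,m+K]$, and bound $U_x$. A term $x_{z-k}x_zy_j$ involves the lengths $u=j-z\in[1,m]$ and $u+k$. The terms for which one of these lies in $D_K$ sum to at most $2E_K$. In the other terms $u\le k$ and $D_K\subseteq(u,u+k)$. For those we average
\[
x_{z-k}x_zy_j\preceq x_{j-v}y_j+x_{z-k}\bar x_{j-v}x_z
\]
over $v\in D_K$. By Lemma~\ref{le:one}(ii) we obtain
\[
U_x\preceq3(k/K)E_K+\sum_{s<k}\Theta(s,k)\preceq3(k/K)E_K+C\Delta_x(r),
\]
and likewise for $y$. Lemma~\ref{le:one}(i) gives $\Delta_x(r)\preceq(k/K)^2\Delta_x(d)$. With \eqref{eq:smalldelta}, $K\le\delta a$ and $E_K\preceq S_K+2K^2$ it follows that
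\[
G\preceq C(k/K)^2(S_K+5\delta E_K+\delta K^2)\preceq C(k/K)^2\big((1+5\delta)S_K+11\delta K^2\big).
\]
Therefore $S_K\succeq(K/k)^2G/(3C)-11\delta K^2$. If $K=k$, we are done. Otherwise $K\ge\delta a/2\ge\delta k$. For large $a$, Lemma~\ref{le:shrink}(ii) with $R=\lceil56/\delta^3\rceil$ then gives $S\succeq\lambda S_K-\delta K^2$, and the claim holds with $\kappa=\lambda(K/k)^2/(3C)$.
\qed

\subsection{An estimate for small disorder}
The loss $kH$ in Lemma~\ref{le:anchor}(i) is harmless if $x$ is equal to $1$ throughout a neighbourhood of $I$, and $y$ throughout a neighbourhood of $I'$. We now search for such anchors by inspecting a bounded number of variables. The polynomial $\rho$ below is the probability that the search fails.

\begin{lemma}\label{le:near}
For $a\ge100$ there is a polynomial $\rho$ with $0\preceq\rho\preceq1$ such that
\[
k^2\rho\preceq C_2G\qquad\text{and}\qquad(1-\rho)S\succeq(\tfrac12-\rho)\,G/C_3 .
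\]
\end{lemma}
\proof
Let $I_+,W_+,I'_+,W'_+$ result from $I,W,I',W'$ by adding $r$ elements at each end. Put
\[
\varphi=\bar x(I_+)+\bar y(I'_+),\qquad H_+=y(W_+)+x(W'_+).
\]

(Step 1). We claim that anchors with $I_+\cap W'=\emptyset$ satisfy
\begin{equation}\label{eq:fixed}
G\preceq C_3\,(S+2\varphi H_+).
\end{equation}
Every column of $W$ forms cells with at least $k+1+\min\{r,m-1\}\ge k+r$ rows of $I_+$. Likewise every row of $W'$ forms cells with at least $k+r$ columns of $I'_+$. All these cells are distinct and lie outside $M$, so $\Gamma\succeq(k+r-\varphi)H$. By Lemma~\ref{le:anchor}(i) we get $rH\preceq S+\varphi H$, and hence
\[
\Gamma+kH\equiv S+2kH\preceq21(S+\varphi H).
\]
In a row $i\in I$, the cells of $M$ have the columns $(i,z]\cup(z+m,i+m+k]$. At least $r$ of these lie in $W_+$. Writing $\bar x_i=\bar x_i\bar y_j+\bar x_iy_j$ for them shows $r\,\bar x(I)\preceq\Gamma+\varphi H_+$. This bounds the double sum in Lemma~\ref{le:anchor}(iii) for $d=r$. That lemma and its reflection now give $G\preceq C(\Gamma+kH+\varphi H_+)$, and \eqref{eq:fixed} follows.

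(Step 2). Put $t=k+2r$ and $h=\lceil t/2\rceil$. Pick a row $i$ with weight $x_i/a$. Among the three intervals
\[
[i,\,i+t],\qquad[i-h,\,i-h+t],\qquad[i-t,\,i]
\]
take the first one that has $x=1$ at both ends, and define $z$ by calling it $I_+$. Then check that $x=1$ also at $z-k$, $z-k+r$, $z-r$ and $z$. The procedure fails if there is no such interval or if a check fails. Let the polynomial $\alpha_z$ be the total weight with which it succeeds and returns $z$. Then $\alpha_z\succeq0$ and $\sum_z\alpha_z\preceq1$. Moreover $\alpha_z$ is at most $3/a$ times the product of the variables at the six \emph{checkpoints}, that is, at the two ends and the four checked rows. We claim
\begin{equation}\label{eq:alpha}
1-\sum_z\alpha_z\preceq\frac{C\Delta_x(r)}{ar},\qquad
\sum_z\alpha_z\,\bar x(I_+)\preceq\frac{C\Delta_x(r)}a,\qquad
\sum_z\alpha_z\,y(W_+)\preceq\frac{9U_x}a .
\end{equation}
If no interval is found, then the pattern $010$ occurs at $(i-h,i,i+t)$ or at $(i-t,i,i-h+t)$. A failed check produces the pattern $101$. So
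\[
a\Big(1-\sum_z\alpha_z\Big)\preceq\Theta(h,t+h)+\Theta(t,2t-h)+3\sum_{s\in\{r,2r,k,k+r\}}\Theta(s,t).
\]
Similarly the second expression in \eqref{eq:alpha} is at most $(3/a)\sum_{s<t}\Theta(s,t)$. Lemma~\ref{le:one}(ii) applies to all of these, because $t+h\le19r$ and $t+h+r\le1.9k+4.5<a$. For the third claim, cover $W_+$ by the sets $(v,v+m]$ with $v\in\{z-r,z,z+r\}$, and note that $v-k$ and $v$ are checkpoints. The reflected procedure defines polynomials $\beta_{z'}$ with the corresponding properties for $y$.

(Step 3). Put $\theta=\varphi/(2t+2)$, so that $0\preceq\theta\preceq1$. Let $\omega_{zz'}=\alpha_z\beta_{z'}(1-\theta)^R$ if $I_+\cap W'=\emptyset$, and $\omega_{zz'}=0$ otherwise. Define $\rho=1-\sum\omega_{zz'}$. Observation~\ref{ob:rules}(ii) and \eqref{eq:alpha} give
\[
\sum\omega_{zz'}\,\varphi H_+\preceq\frac{2t+2}R\Big(\frac{9U_x}a+\frac{9U_y}b\Big)\preceq\frac{CG}R .
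\]
We multiply \eqref{eq:fixed} by $\omega_{zz'}$ and sum. If $R$ is a large enough absolute constant, the result is $(1-\rho)G\preceq C_3(1-\rho)S+G/2$. This is the second assertion.

If $W'$ meets $I_+$, then it contains a checkpoint, since $|W'|\ge k$ and consecutive checkpoints are at most $k$ apart. The sum of $\alpha_z\beta_{z'}$ over such anchors is thus at most $(18/a)\sum_{z'}\beta_{z'}\,x(W')\preceq CG/(ak)$. By Observation~\ref{ob:rules}(ii) and \eqref{eq:alpha},
\[
\rho\preceq\Big(1-\sum\alpha_z\Big)+\Big(1-\sum\beta_{z'}\Big)+\frac{CG}{ak}+R\sum\alpha_z\beta_{z'}\theta\preceq\frac{C_2G}{ak}.
\]
Since $a\ge k$, the first assertion follows.
\qed

\subsection{Combining the two estimates}
\begin{theorem}\label{th:riesz}
There is an absolute constant $d_0$ such that $E\succeq_{d_0}E^*$ for all $n$, $a$, $b$ and all arcs $D$.
\end{theorem}
\proof
Fix $\delta=1/(4C_1C_2)$, and let $a_0$ be a constant from which on Lemmas~\ref{le:far} and~\ref{le:near} apply.

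Suppose first that $a<a_0$. With $x_P=\prod_{i\in P}x_i$ we have $\sum_{|P|=a}x_P\equiv1$ and $x_PE\succeq x_P\sum_j|P\cap(j-D)|\,y_j$. The linear form on the right is at least the sum of its $b$ smallest coefficients, with a certificate of degree one. That sum is a value of $E$ at a $0$-$1$ point, and so it is at least $\lfloor w^2/4\rfloor$ by Lemma~\ref{le:shrink}(i). Summing over $P$ gives $S\succeq0$.

Now let $a\ge a_0$. We multiply the inequality of Lemma~\ref{le:far} by $\rho$ and use $k^2\rho\preceq C_2G$. Together with Lemma~\ref{le:near} this gives
\begin{equation}\label{eq:two}
\rho S\succeq\kappa(\rho-\tfrac14)G\qquad\text{and}\qquad(1-\rho)S\succeq(\tfrac12-\rho)G/C_3 .
\end{equation}
Choose continuous functions $u,v\ge0$ on $[0,1]$ with $(1-t)u(t)+tv(t)=1$, such that $v$ vanishes on $[0,0.3]$ and $u$ vanishes on $[0.45,1]$. Then
\[
F_\kappa(t)=u(t)(\tfrac12-t)/C_3+\kappa\,v(t)(t-\tfrac14)
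\]
is positive on $[0,1]$ for every $\kappa>0$. With $\psi=u-v$ we have $u=1+t\psi$ and $v=1-(1-t)\psi$. Replace $\psi$ by a polynomial close to $(1-\varepsilon)\psi$, for a small $\varepsilon>0$. Then $u$ and $v$ become positive polynomials on $[0,1]$, the identity $(1-t)u+tv=1$ persists, and $F_\kappa$ stays positive for $\kappa=\delta^2/C_1$ and for $\kappa=1$. These four polynomials are fixed once and for all, and every $F_\kappa$ that we need is a convex combination of the last two. By Observation~\ref{ob:rules}(iii) and \eqref{eq:two},
\[
S=u(\rho)\,(1-\rho)S+v(\rho)\,\rho S\succeq F_\kappa(\rho)\,G\succeq0 .
\]
This completes the proof.
\qed

\section{Special cases of the QAP solved by linear programming}\label{sec:qap}
\subsection{Bands and stripes}
We call a pair $(A,B)$ \emph{$d$-certified} if $Z(A,B)\succeq_dZ_{id}(A,B)$. In that case the identity is optimal and $\RLT_{d-1}(A,B)=\opt(A,B)$. The property is preserved by conic combinations in either argument, so it is enough to study generators.

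For $h<n/2$, the \emph{band} $F^{(h)}$ is the $0$-$1$ matrix with ones where $j-i\in[-h,h]$ modulo $n$. For $n/2<t<n$, the \emph{stripe} $T^{(t)}$ has ones where $|i-j|=t$. We may assume $d_0\ge3$.

\begin{lemma}\label{le:rays}
(i) If $X^{P,Q}$ is a cyclic cross, then $(-X^{P,Q},F^{(h)})$ is $d_0$-certified. If $P=Q$, it is $3$-certified.\\
(ii) If $X^{P,Q}$ is a cross, then $(-X^{P,Q},-T^{(t)})$ is $2$-certified.
\end{lemma}
\proof
Substitute $x_i=\sum_{u\in P}\xi_{iu}$ and $y_j=\sum_{u\notin Q}\xi_{ju}$. These linear forms satisfy the equations of Section~\ref{sec:riesz}, and they and their complements are sums of variables modulo the assignment equations. So the substitution preserves certificates and their degrees.

(i) With $D=[-h,h]$ we have $Z(-X^{P,Q},F^{(h)})\equiv2E-2(2h+1)|P|$. For two arcs $P$ and $Q$, the number $|(P+t)\cap Q|$ is a non-increasing function of the cyclic distance between the midpoints of $P+t$ and $Q$. Its sum over $t\in D$ is therefore largest when the midpoints of $P$ and $Q$ are at most $1/2$ apart. So the identity attains $E^*$, and Theorem~\ref{th:riesz} applies. If $P=Q$, then $E-E^*\equiv2\Delta_x(h)$, and Lemma~\ref{le:one}(i) suffices.

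(ii) The objective is twice the sum of $x_i\bar y_j$ over the $2(n-t)$ ones of $T^{(t)}$. These lie in distinct rows and columns, and they miss $2t-n$ of each. From $x_i\bar y_j\succeq0$ and $x_i\bar y_j\succeq x_i+\bar y_j-1$, the sum is at least $(|P|+|Q|-2t)^+$. Let $m_1,m_2$ be the sizes of the two parts of $Q\setminus P$. For the identity the sum is at most $(|P|+m_1-t)^++(|P|+m_2-t)^+$. This equals the lower bound, because $|m_1-m_2|\le1$.
\qed

\subsection{Permuted and combined QAPs}
\begin{theorem}\label{th:main}
There is an absolute constant $\ell_0$ such that $\RLT_{\ell_0}(A,B)=\opt(A,B)$ whenever $A$ and $B$ can be permuted, independently of each other, into one of the following forms.
\begin{itemize}
\item[(a)] $B$ is down-benevolent and $A=A_1+A_2$, where $A_1$ is both a Kalmanson and a Robinson matrix, and $A_2$ is a PS monotone Monge matrix.
\item[(b)] $B$ is a DW-Toeplitz matrix and $A=A_1+A_2$, where $A_1$ is a Kalmanson matrix, and $A_2$ is a cyclic PS monotone Monge matrix.
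\item[(c)] $B$ is up-benevolent, and $A$ is a monotone anti-Monge or a PS monotone anti-Monge matrix.
\end{itemize}
In particular, the optimal value of all these instances can be computed in polynomial time. For (a) and (b) with $A_2=0$, the smallest level that is always exact is $2$.
\end{theorem}
\proof
Put $\ell_0=d_0-1$. Both $\RLT_\ell$ and $\opt$ are invariant under permuting, so we may assume that $A$ and $B$ have the stated form.

Modulo the equations, $Z(A,B)$ is constant if $A$ or $B$ is the all-ones matrix or the identity matrix. Since $B$ has constant diagonal, the diagonal of $A$ contributes a constant. In case (b) the matrix $B$ has constant row sums, so a sum matrix contributes a constant as well. Up to such terms, (D1) shows that $-A$ is a conic combination of crosses in case (a), and of cyclic crosses in case (b). If $A_2=0$, only crosses with $P=Q$ occur.

Again up to such terms, a down-benevolent matrix equals
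\[
\sum_{1\le h<\lfloor n/2\rfloor}\big(f(h)-f(h+1)\big)F^{(h)}-\sum_{n/2<t<n}\big(f(n-t)-f(t)\big)T^{(t)},
\]
as in \cite[Section 3.1]{CDW}. All differences are non-negative, and for a DW-Toeplitz matrix the second sum vanishes. So Lemma~\ref{le:rays} proves (a) and (b), with level $2$ if $A_2=0$. Case (c) reduces to (a) by (D2), since $Z(A,B)=Z(-A,-B)$ and $2Z(A,B)=Z(A+A^T,B)$.

It remains to show that level $1$ can fail. Let $n=2q\ge6$, let $B$ be the adjacency matrix of the cycle, and let $A$ be the cut matrix with two blocks of size $q$. This instance belongs to (a) and (b) with $A_2=0$, and $\opt(A,B)=4$. For $i\ne j$ put $p_{ij}=0$ if $i,j$ are adjacent, and $p_{ij}=q/(n-3)$ otherwise. Let $L(\xi_{iu})=1/n$. For $i\ne j$ and $u\ne v$, let $L(\xi_{iu}\xi_{jv})$ be $p_{ij}/(2q^2)$ if $u,v$ lie in different blocks, and $(1-p_{ij})/(2q(q-1))$ otherwise. Summing these values over $j$ or over $v$ gives $1/n$. So $L$ is feasible for level $1$, and its objective value is $0$.
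\qed

Case (b) contains the special case of \cite{DW}, and case (c) contains that of \cite{BCRW}.

\subsection{Lower bounds for the general QAP}
The proposal of \cite{CDW} is to bound an arbitrary instance by approximating it with a solvable one. This requires a choice of orders, of approximating matrices and possibly of a split into several instances. The next corollary says that the linear program does at least as well as the best of these choices.

\begin{corollary}\label{co:bound}
Let $A$ and $B$ be arbitrary. Let $(A^{(s)},B^{(s)})$ be finitely many instances covered by Theorem~\ref{th:main}, each with its own permutations, such that $a_{uv}b_{ij}\ge\sum_sa^{(s)}_{uv}b^{(s)}_{ij}$ for all indices. Then
\[
\opt(A,B)\ge\RLT_{\ell_0}(A,B)\ge\sum_s\opt(A^{(s)},B^{(s)}).
\]
\end{corollary}
\proof
We have $Z(A,B)\succeq_2\sum_sZ(A^{(s)},B^{(s)})$. Apply an optimal functional $L$, and use Theorem~\ref{th:main} for each summand.
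\qed

\section{Limits of the approach}\label{sec:limits}
\subsection{Finding an optimal permutation}
The usual way to treat a permuted special case is to recover the hidden order first. For the instances of Theorem~\ref{th:main} this is impossible in polynomial time, unless P$=$NP.

\begin{theorem}\label{th:hard}
Let $b_{ij}=|i-j|$. Given a permuted PS monotone anti-Monge matrix $A$, it is NP-hard to find an optimal permutation for $QAP(A,B)$. It is also NP-hard to find a permutation that makes $A$ a PS monotone anti-Monge matrix.
\end{theorem}
\proof
Saxe \cite{Saxe} proved the following problem NP-complete. Given a graph with edge lengths $1$ and $2$, can its vertices be mapped to the real line so that the ends of every edge are at the prescribed distance? We may assume that the graph is connected. Take a walk $v_0,\ldots,v_N$ of polynomial length that traverses every edge, and let $w_j$ be the length of its $j$th step. Take disjoint index sets $K_0,\ldots,K_N$ with $|K_0|=1$ and $|K_j|=2w_j$. Put $Q_j=K_0\cup\cdots\cup K_j$ and
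\[
A=\sum_j\big(X^{K_j,K_j}+X^{Q_j,Q_j}\big)+\sum_{i<j:\ v_i=v_j}X^{Q_i,Q_j}.
\]
Call an order of the indices \emph{good} if all $K_j$ and $Q_j$ are intervals, and $Q_i$ and $Q_j$ have the same midpoint whenever $v_i=v_j$. Attaching $K_j$ to the left or to the right of $Q_{j-1}$ moves the midpoint by $-w_j$ or $+w_j$. So the midpoints of a good order give an embedding of the graph, and every embedding gives a good order.

Suppose that a good order exists. In it every summand of $A$ is a cross, so $A$ is a legal input. Since $B$ is up-benevolent, the proof of Theorem~\ref{th:main} shows that this order minimizes the contribution of each summand separately. Hence so does every optimal order. The contribution of $X^{P,Q}$ is twice the sum of all distances between the positions of $P$ and those of $Q$. For $P=Q$ it is minimal only if $P$ is an interval. For intervals $P\subseteq Q$ with $|Q\setminus P|$ even, it is a strictly convex and even function of the difference of the midpoints, and so it is minimal only if they coincide. Thus every optimal order is good.

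We can therefore decide embeddability by running the presumed algorithm for its polynomial time bound and testing whether the output is good. An order in which $A$ is PS monotone anti-Monge is optimal, which gives the second claim.
\qed

\subsection{The block-structured case}
The identity also solves $QAP(A,B)$ if $A$ is a cut matrix in CDW normal form and $B$ is symmetric and monotone anti-Monge \cite{CDWblock}. This case is contained in the remaining combined case of \cite{CDW}.

By a \emph{linear relaxation} we mean a polyhedron that depends only on $n$, together with an affine map to the space of the products $\xi_{iu}\xi_{jv}$, whose image contains the points given by all permutations. Its \emph{size} is its number of inequalities.

\begin{theorem}\label{th:block}
Let $n$ be even. Suppose that a linear relaxation gives the value $\opt(A,B)$ for every cut matrix $A$ in CDW normal form and every permuted symmetric monotone anti-Monge matrix $B$. Then it has size $2^{\Omega(n)}$.
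\end{theorem}
\proof
Let all blocks of $A$ have size two. For $i<j$, let $Y_{ij}$ be the sum of the $\xi_{iu}\xi_{jv}$ over the pairs $u\ne v$ that lie in a common block. For permutations, $Y$ ranges over the perfect matchings of the complete graph. Add to the relaxation the inequalities $Y\ge0$ and all linear equations that hold for all permutations. It remains exact.

For every set $U$, the matrix $B=\one_U\one_U^T$ is permuted monotone anti-Monge. Its objective function is $|U|(|U|-1)-2\,Y(U)$, where $Y(U)$ is the sum of $Y$ over the pairs inside $U$. Exactness forces $Y(U)\le\lfloor|U|/2\rfloor$ on the whole relaxation. By Edmonds \cite{Edmonds}, these inequalities together with $Y\ge0$ and the degree equations describe the perfect matching polytope. So the relaxation projects onto that polytope. By Rothvoss \cite{Rothvoss}, every such polyhedron has $2^{\Omega(n)}$ inequalities.
\qed

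\section{Conclusions}\label{sec:concl}
We have shown that the Kalmanson and anti-Monge Toeplitz cases of the QAP have a common explanation, namely certificates of bounded degree. Such certificates survive both addition and permutation. They yield the optimal value of permuted combined instances whose optimal permutations are NP-hard to find, and they yield a lower bound for the general QAP that dominates all approximations from below by these cases. The block-structured case admits no such explanation.

Our constant $\ell_0$ is very large, and we have made no attempt to estimate it. The smallest admissible value is at least $2$, and it would be interesting to know whether $2$ suffices. We also do not know whether a fixed level is exact for the Robinson--Toeplitz case of Laurent \& Seminaroti \cite{LS}, when the Robinson matrix is not a Kalmanson matrix. Finally, Theorem~\ref{th:block} excludes only small linear programs. The recognition problem posed in \cite{CDW} for the permuted combined case with cut matrices remains open.

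\begin{thebibliography}{99}
\small
\bibitem{AGHH} W.P. Adams, M. Guignard, P.M. Hahn, and W.L. Hightower (2007). A level-2 reformulation-linearization technique bound for the quadratic assignment problem. \emph{European Journal of Operational Research} 180, 983--996.
\bibitem{AJ} W.P. Adams and T.A. Johnson (1994). Improved linear programming-based lower bounds for the quadratic assignment problem. \emph{DIMACS Series} 16, 43--75.
\bibitem{AW} W.P. Adams and L. Waddell (2014). Linear programming insights into solvable cases of the quadratic assignment problem. \emph{Discrete Optimization} 14, 46--60.
\bibitem{BCRW} R.E. Burkard, E. \c{C}ela, G. Rote, and G.J. Woeginger (1998). The quadratic assignment problem with a monotone anti-Monge and a symmetric Toeplitz matrix: easy and hard cases. \emph{Mathematical Programming} 82, 125--158.
\bibitem{Cela} E. \c{C}ela (1998). \emph{The Quadratic Assignment Problem: Theory and Algorithms}. Kluwer.
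\bibitem{CDWblock} E. \c{C}ela, V.G. Deineko, and G.J. Woeginger (2014). Well-solvable cases of the QAP with block-structured matrices. arXiv:1402.3500.
\bibitem{CDW} E. \c{C}ela, V.G. Deineko, and G.J. Woeginger (2016). New special cases of the Quadratic Assignment Problem with diagonally structured coefficient matrices. arXiv:1609.06223.
\bibitem{CS} J. Chen and Y.S. Soh (2024). Exactness conditions for semidefinite relaxations of the quadratic assignment problem. arXiv:2409.08802.
\bibitem{DW} V.G. Deineko and G.J. Woeginger (1998). A solvable case of the quadratic assignment problem. \emph{Operations Research Letters} 22, 13--17.
\bibitem{Edmonds} J. Edmonds (1965). Maximum matching and a polyhedron with 0,1-vertices. \emph{Journal of Research of the National Bureau of Standards} 69B, 125--130.
\bibitem{HLP} G.H. Hardy, J.E. Littlewood, and G. P\'olya (1934). \emph{Inequalities}. Cambridge University Press.
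\bibitem{KL} P.K. Kothari and A.D. Lin (2026). An approximate Cauchy--Schwarz inequality and improved bounds for Sherali--Adams refutation of semirandom CSPs. arXiv:2608.18048.
\bibitem{LS} M. Laurent and M. Seminaroti (2014). The quadratic assignment problem is easy for Robinsonian matrices with Toeplitz structure. arXiv:1407.2801.
\bibitem{Pollard} J.M. Pollard (1974). A generalisation of the theorem of Cauchy and Davenport. \emph{Journal of the London Mathematical Society} 8, 460--462.
\bibitem{PR} V. Powers and B. Reznick (2000). Polynomials that are positive on an interval. \emph{Transactions of the AMS} 352, 4677--4692.
\bibitem{Rothvoss} T. Rothvoss (2017). The matching polytope has exponential extension complexity. \emph{Journal of the ACM} 64, Article 41.
\bibitem{Saxe} J.B. Saxe (1979). Embeddability of weighted graphs in $k$-space is strongly NP-hard. \emph{Proceedings of the 17th Allerton Conference}, 480--489.
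\bibitem{SA} H.D. Sherali and W.P. Adams (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM Journal on Discrete Mathematics} 3, 411--430.
\bibitem{WA} L. Waddell and W.P. Adams (2024). Characterizing linearizable QAPs by the level-1 reformulation-linearization technique. \emph{Discrete Optimization} 51.
\bibitem{WPLD} L. Waddell, J. Phillips, T. Liu, and S. Dhar (2023). An LP-based characterization of solvable QAP instances with chess-board and graded structures. \emph{Journal of Combinatorial Optimization} 45.
\end{thebibliography}

\end{document}
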